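# A SHORT CONVERGENCE PROOF FOR THE FRAMELET-BASED IMAGE INPAINTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chan and Shen proved that their inpainting iteration, with a tight frame of $\mathbb{R}^N$ and soft-thresholding at fixed positive levels, converges from any initial guess to a minimizer of an explicit functional. We give a short proof that uses no convex analysis. One orthogonal decomposition and one completed square give an inequality for a single step. Minimizing the cost over the closure of the iterates then produces the limit, with no preliminary proof that the cost decreases, that the iterates are bounded, or that a solution exists. Images and frame coefficients are treated together. One more paragraph allows zero thresholds, without the spectral assumptions originally imposed in that case.

**Key words.** Tight frame, inpainting, soft-thresholding, alternating minimization

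## 1. Introduction

Inpainting is the recovery of an image from some of its pixels. We regard an image as a vector in $\mathbb{R}^N$ and suppose that the entries of an observation $\mathbf g$ are available on a set $\Lambda\subset\{1,\dots,N\}$. The method of Cai, Chan and Shen [6], which grew out of [7], repeatedly shrinks the tight frame coefficients of the current image, synthesizes a new image, and restores the observed pixels. See [11] for background on methods of this kind.

The main result of [6], Theorem 4.4, is that for positive thresholds the images converge to a solution of problem (2.2) below. Its companion, Theorem 4.6, is that the coefficients converge to a solution of (2.3). The proof uses a Moreau envelope to write the iteration as a forward-backward splitting, shows that a minimizer exists, and invokes the convergence theorem of Combettes and Wajs [9]. A second splitting handles the coefficients.

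The shortest replacement for [9] that we know is the finite dimensional argument based on the proximal gradient inequality [1, 2, 3, 12]. It derives that inequality, bounds the iterates, and shows that the cost at a cluster point is at most the cost at every iterate. The distance to that point is then monotone.

We shorten both halves of this argument. The inequality is read directly from the formulas of the algorithm. The point to which the distances decrease is obtained in one step, as a minimizer of the cost over the closure of the iterates. The only fact from analysis that we need, beyond elementary properties of limits, is that a continuous function on a Euclidean space which tends to $+\infty$ at infinity attains its minimum on every nonempty closed set. The inequality itself is of a classical type, going back to Csiszár and Tusnády [10]; Section 5 gives detailed credits.

Section 2 states the algorithm and the two minimization problems. The proof occupies Sections 3 and 4. Section 5 compares it with earlier arguments, and Section 6 concludes. Zero thresholds are treated in Section 7.

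## 2. Tight Frames and the Inpainting Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal A$ is a *tight frame*, that is, a real $K\times N$ matrix with $\mathcal A^*\mathcal A=\mathcal I$. Thus $\mathcal A$ preserves inner products. Let $\mathcal P_\Lambda$ be the projection that sets the entries outside $\Lambda$ to zero, and put

$$
\mathbf C=\{\mathbf f\in\mathbb R^N:\mathcal P_\Lambda\mathbf f=\mathcal P_\Lambda\mathbf g\}.
$$

For fixed thresholds $\lambda_1,\dots,\lambda_K\ge0$, define the continuous maps $\mathcal T_\lambda:\mathbb R^K\to\mathbb R^K$ and $\mathcal R:\mathbb R^K\to\mathbf C$ by

$$
(\mathcal T_\lambda\beta)_i=\operatorname{sgn}(\beta_i)\max\{|\beta_i|-\lambda_i,0\},\qquad
\mathcal R(\alpha)=\mathcal P_\Lambda\mathbf g+(\mathcal I-\mathcal P_\Lambda)\mathcal A^*\alpha .
$$

**Algorithm 1** ([6]). *Choose any $\mathbf f_0\in\mathbb R^N$, and for $n\ge 0$ set*

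$$
\alpha_n=\mathcal T_\lambda(\mathcal A\mathbf f_n),\qquad \mathbf f_{n+1}=\mathcal R(\alpha_n). \tag{2.1}
$$

Write $\xi(\alpha)=\sum_i\lambda_i|\alpha_i|$ and

$$
\begin{aligned}
E(\mathbf f,\alpha)&=\tfrac12\|\mathcal A\mathbf f-\alpha\|^2+\xi(\alpha),\\
G(\alpha)&=\tfrac12\|\mathcal P_\Lambda(\mathcal A^*\alpha-\mathbf g)\|^2+\tfrac12\|(\mathcal I-\mathcal A\mathcal A^*)\alpha\|^2+\xi(\alpha).
\end{aligned}
$$

The problems numbered (4.1) and (4.2) in [6] are, respectively,

$$
\min_{\mathbf f\in\mathbf C}\ \min_{\alpha\in\mathbb R^K}E(\mathbf f,\alpha) \tag{2.2}
$$

and

$$
\min_{\alpha\in\mathbb R^K}G(\alpha). \tag{2.3}
$$

## 3. One Step of Algorithm 1

We prove one lemma for each half of (2.1). Both hold for all $\lambda_i\ge0$.

**Lemma 3.1.** *For all $\mathbf u\in\mathbf C$ and $\alpha\in\mathbb R^K$,*

$$
E(\mathbf u,\alpha)=G(\alpha)+\tfrac12\|\mathbf u-\mathcal R(\alpha)\|^2 .
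$$

*In particular, $E(\mathcal R(\alpha),\alpha)=G(\alpha)$.*

*Proof.* By the definition of $\mathcal R$,

$$
\mathcal A\mathbf u-\alpha=\mathcal A(\mathbf u-\mathcal R(\alpha))+\mathcal A\mathcal P_\Lambda(\mathbf g-\mathcal A^*\alpha)-(\mathcal I-\mathcal A\mathcal A^*)\alpha .
$$

The first two terms are orthogonal, because $\mathbf u-\mathcal R(\alpha)$ vanishes on $\Lambda$. The third lies in the kernel of $\mathcal A^*$, so it is orthogonal to both. Now apply Pythagoras' theorem. □

**Lemma 3.2.** *Let $\mathbf f\in\mathbb R^N$ and $\alpha=\mathcal T_\lambda(\mathcal A\mathbf f)$. For all $\mathbf u\in\mathbb R^N$ and $\beta\in\mathbb R^K$,*

$$
E(\mathbf u,\alpha)\le E(\mathbf u,\beta)+\tfrac12\|\mathbf u-\mathbf f\|^2 .
$$

*Proof.* Put $\mathbf r=\mathcal A\mathbf f-\alpha$ and $\delta=\beta-\alpha$. The definition of $\mathcal T_\lambda$ gives $|r_i|\le\lambda_i$ and $r_i\alpha_i=\lambda_i|\alpha_i|$. Hence $\xi(\beta)-\xi(\alpha)\ge\langle\mathbf r,\delta\rangle$, and

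$$
\begin{aligned}
E(\mathbf u,\beta)-E(\mathbf u,\alpha)
&\ge\tfrac12\|\delta\|^2-\langle\mathcal A\mathbf u-\alpha,\delta\rangle+\langle\mathbf r,\delta\rangle\\
&=\tfrac12\|\delta-\mathcal A(\mathbf u-\mathbf f)\|^2-\tfrac12\|\mathbf u-\mathbf f\|^2 .\qquad\square
\end{aligned}
$$

The case $\mathbf u=\mathbf f$ shows that the inner minimum in (2.2) is attained. Applying both lemmas to $E(\mathbf u,\alpha_n)$, we obtain, for all $n\ge0$, $\mathbf u\in\mathbf C$ and $\beta\in\mathbb R^K$,

$$
G(\alpha_n)+\tfrac12\|\mathbf u-\mathbf f_{n+1}\|^2\ \le\ E(\mathbf u,\beta)+\tfrac12\|\mathbf u-\mathbf f_n\|^2 . \tag{3.1}
$$

## 4. Convergence Analysis of Algorithm 1

The following statement contains Theorems 4.4 and 4.6 of [6].

**Theorem 4.1.** *Let $\mathcal A$ be a tight frame and let all $\lambda_i$ be positive. For every $\mathbf f_0\in\mathbb R^N$, the sequence $\{\mathbf f_n\}$ in (2.1) converges to a minimizer of (2.2), and $\{\alpha_n\}$ converges to a minimizer of (2.3).*

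*Proof.* Let $S$ be the closure of $\{\alpha_n:n\ge0\}$. Since $G$ is continuous and $G(\alpha)\ge(\min_i\lambda_i)\|\alpha\|$, it attains its minimum on $S$, say at $\bar\alpha$. Put $\mathbf f^\star=\mathcal R(\bar\alpha)$.

For every $n$ we have $E(\mathbf f^\star,\bar\alpha)=G(\bar\alpha)\le G(\alpha_n)$. So (3.1), with $(\mathbf u,\beta)=(\mathbf f^\star,\bar\alpha)$, shows that the distances $\|\mathbf f^\star-\mathbf f_n\|$ are nonincreasing. Their infimum is zero, because $\mathbf f^\star=\mathcal R(\bar\alpha)$ lies in the closure of the points $\mathcal R(\alpha_n)=\mathbf f_{n+1}$. Hence $\mathbf f_n\to\mathbf f^\star$.

By continuity, $\alpha_n\to\alpha^\diamond:=\mathcal T_\lambda(\mathcal A\mathbf f^\star)$ and $\mathbf f^\star=\mathcal R(\alpha^\diamond)$. Let $n\to\infty$ in (3.1). The two squared distances have the same limit, so

$$
E(\mathbf f^\star,\alpha^\diamond)=G(\alpha^\diamond)\le E(\mathbf u,\beta)\qquad\text{for all }\mathbf u\in\mathbf C,\ \beta\in\mathbb R^K .
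$$

Thus $\mathbf f^\star$ solves (2.2). Taking $\mathbf u=\mathcal R(\beta)$ gives $G(\alpha^\diamond)\le G(\beta)$ for all $\beta$, so $\alpha^\diamond$ solves (2.3). □

To start from an arbitrary coefficient vector $\alpha$ instead of an image, apply the theorem with $\mathbf f_0=\mathcal R(\alpha)$.

## 5. Remarks on the Proof

### 5.1. Relation to Earlier Proofs

Lemmas 3.1 and 3.2 are instances of the three-point and four-point properties of Csiszár and Tusnády [10]; see [5, 14] for recent accounts. Inequality (3.1) is a version of the proximal gradient inequality of Beck and Teboulle [2], stated in a similar form in [3, Lemma 3.5].

Monotonicity of the distance to points whose cost is below that of all iterates is also a known tool [3, 4, 13]. The argument closest to Section 4 that we know is in Byrne and Lee [5, Sections 10.4–10.5], for a different algorithm. They prove that the cost decreases and the iterates are bounded, and then use a cluster point as the comparison point. Convergence from a cluster point together with monotone distances appears already in Cheney and Goldstein [8].

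We claim none of these ideas. Our contribution is the direct derivation in Section 3, and the choice of $\bar\alpha$ as a minimizer over $S$. Minimizing over an invariant set is an old device in fixed point theory, but we have not seen it used for this shortcut. The table compares the result with the proximal gradient argument [1, 3, 12] as applied to Algorithm 1.

| Task | Proximal gradient argument | Present proof |
|---|---|---|
| Prepare the iteration | Identify a proximity operator and a convex function with Lipschitz gradient | Not needed |
| Estimate one step | Descent lemma, gradient inequality, strong convexity of the subproblem | Pythagoras and one completed square |
| Bound the iterates | First prove that a minimizer exists or that the cost decreases | Not needed for positive thresholds |
| Find a comparison point | Extract a cluster point, then control its cost by descent or summation | Minimize $G$ on $S$ |
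| Treat both (2.2) and (2.3) | A second splitting or a transfer argument | The same limit in (3.1) |

The saving in the last part of the proof comes from the definition of $\bar\alpha$. Two properties are required of a comparison point: its cost must be at most that of every iterate, and the iterates must come arbitrarily close to it. A minimizer over $S$ has both automatically.

### 5.2. Other Shrinkage Operators

It is observed in [6] that soft-thresholding can be replaced by other proximity operators. The same holds here. Let $\xi:\mathbb R^K\to\mathbb R$ be convex and tend to $+\infty$ at infinity, and replace $\mathcal T_\lambda$ by its proximity operator. This operator is continuous, and the inequality $\xi(\beta)-\xi(\alpha)\ge\langle\mathbf r,\beta-\alpha\rangle$ is its usual characterization [9]. Since $G\ge\xi$, the rest of the proof is unchanged. This covers $\xi(\alpha)=\sum_i\lambda_i|\alpha_i|^p$ with $p\ge1$ and positive weights.

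## 6. Conclusions

For a finite tight frame and fixed positive thresholds, the convergence of Algorithm 1 and both minimization properties of its limit follow from inequality (3.1) and one minimization over the closure of the iterates. Finite dimension is needed only to attain that minimum. We make no claim about the infinite dimensional iteration.

## 7. Appendix: Zero Thresholds

The algorithm of [7] does not threshold the low-pass block $\mathcal A_0$ of $\mathcal A$. Theorem 8.2 of [6] proves its convergence provided that $1$ either is not an eigenvalue of $\mathcal A_0^*\mathcal A_0$, or is a simple eigenvalue whose eigenvector does not vanish identically on $\Lambda$. Neither condition is necessary. In this case we do use a preliminary existence argument, of a standard kind.

**Theorem 7.1.** *The conclusions of Theorem 4.1 hold for every tight frame $\mathcal A$ and all thresholds $\lambda_i\ge0$.*

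*Proof.* Positivity was used only to show that $G$ attains its minimum on $S$. It therefore suffices to show that $S$ is bounded.

Write $G=\Gamma\circ\mathcal M$, where

$$
\begin{aligned}
\mathcal M\alpha&=\big(\mathcal P_\Lambda\mathcal A^*\alpha,\ (\mathcal I-\mathcal A\mathcal A^*)\alpha,\ \operatorname{diag}(\lambda)\alpha\big),\\
\Gamma(\mathbf x,\mathbf y,\mathbf z)&=\tfrac12\|\mathbf x-\mathcal P_\Lambda\mathbf g\|^2+\tfrac12\|\mathbf y\|^2+\|\mathbf z\|_1 .
\end{aligned}
$$

The function $\Gamma$ is continuous and tends to $+\infty$ at infinity, so it attains its minimum on the range of the linear map $\mathcal M$, which is closed. Thus $G$ has a global minimizer $\beta$. With $\mathbf u=\mathcal R(\beta)$ we have $E(\mathbf u,\beta)=G(\beta)\le G(\alpha_n)$, so (3.1) gives $\|\mathbf u-\mathbf f_n\|\le\|\mathbf u-\mathbf f_0\|$ for all $n$. Since $\|\alpha_n\|\le\|\mathcal A\mathbf f_n\|=\|\mathbf f_n\|$, the set $S$ is bounded. □
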